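\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\title{Exact Minimax Constants in High-Dimensional Errors-in-variables Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent We study sparse linear regression when the design is observed with subgaussian noise. The conic programming estimator of Belloni, Rosenbaum and Tsybakov has an error of optimal order in this model. Here we find the asymptotic minimax error itself, constant included, for every $\ell_q$-norm and for prediction, over correlated designs with bounded sparse eigenvalues. For prediction and for $q\le2$, a penalised estimator attains it in the whole range $s\log(p/s)=o(n)$. When $s=o(\sqrt{n/\log p})$, and under some additional regularity, a polynomial time correction of the conic estimator attains it for all $q$. This requires neither an $\ell_q$-sensitivity condition nor a sparse precision matrix. The minimax constant is strictly larger than the one obtained for a design known to be isotropic, although the least favourable designs are asymptotically isotropic.
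\end{abstract}

\section{Introduction}

Suppose that we observe $y\in\R^n$ and an $n\times p$ matrix $Z$ such that
\begin{equation}\label{model}
y=X\theta^*+\xi,\qquad Z=X+W.
\end{equation}
The design $X$ is not observed, and the noises $\xi$ and $W$ have levels $\sigma$ and $\sigma_*$. The goal is to estimate $\theta^*\in\R^p$, which has at most $s$ non-zero components. The dimension $p$ may far exceed $n$.

The first procedures for this setting were the matrix uncertainty selectors \cite{RT1,RT2} and the corrected Lasso \cite{LW}. Belloni, Rosenbaum and Tsybakov \cite{BRT} then introduced an estimator $\tilde\theta$ defined by a conic program. Their Theorem 1 states that, with probability close to 1,
\begin{equation}\label{old}
|\tilde\theta-\theta^*|_q\le Cs^{1/q}\sqrt{\frac{\log p}n}\,(|\theta^*|_2+1),\qquad
\frac1n|X(\tilde\theta-\theta^*)|_2^2\le C\frac{s\log p}n(|\theta^*|_2+1)^2.
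\end{equation}
Here $|\cdot|_q$ is the $\ell_q$-norm. It is assumed that $s\le c\sqrt{n/\log p}$ and that the $\ell_q$-sensitivity of the design is at least $cs^{-1/q}$. The same paper gives a minimax lower bound for the $\ell_q$-error, with $\log(p/s)$ in place of $\log p$ and another unspecified constant.

Bounds of this type have since been obtained with less accurate estimates of the noise variances \cite{BRT2}, with pivotal tuning \cite{BCKRT}, for a convex version of the corrected Lasso \cite{DZ}, and with dependent measurements \cite{RZ}. For $q\le2$, the corrected Lasso allows $s$ of order $n/\log p$, given a suitable bound on $|\theta^*|_1$ \cite{LW,RZ}. For $q=\infty$, the rate in \eqref{old} is obtained in \cite{BCK} without the sensitivity condition, for random designs whose precision matrix has sparse rows. To our knowledge, two questions have not been answered.

\smallskip
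\noindent$\bullet$ These results give orders of magnitude only. They do not say how small the error can be for given noise levels and a given conditioning of the design. When $X$ is observed, the exact constant is known for orthogonal designs \cite{DJ,ABDJ} and for isotropic Gaussian designs \cite{SC,GGWM}, and the order of the dependence on the smallest eigenvalue is found in \cite{PM} for $p\le n$. No exact constant seems to be available for \eqref{model} with an unknown design.

\smallskip
\noindent$\bullet$ For $q>2$, even the rate in \eqref{old} rests on structural conditions. The sensitivity condition can fail by a power of $s$ for a Gram matrix with all its eigenvalues in $[1/2,3/2]$, and the inverse of such a matrix need not be sparse.

\smallskip
We address both questions. Let $\kappa$ be a lower bound on the sparse eigenvalues of $X^TX/n$, and set
\[
v(\theta)=\sigma^2+\sigma_*^2|\theta|_2^2,\qquad V(\theta)=v(\theta)\,\frac{\kappa+\sigma_*^2}{\kappa^2},
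\]
\[
\psi_q=s^{1/q}\sqrt{2\log(p/s)}\quad(1\le q<\infty),\qquad
\psi_\infty=\tfrac12\big(\sqrt{2\log p}+\sqrt{2\log s}\big).
\]
We show that the best possible right-hand sides in \eqref{old}, over all estimators, are
\begin{equation}\label{new}
(1+o(1))\,\psi_q\sqrt{\frac{V(\theta^*)}n}\qquad\text{and}\qquad
(1+o(1))\,v(\theta^*)\Big(1+\frac{\sigma_*^2}\kappa\Big)\frac{2s\log(p/s)}n .
\end{equation}

Sections \ref{s:ass} and \ref{s:eig} contain the assumptions. In Section \ref{s:pen} we attain \eqref{new} for prediction and for $q\le2$. We work there with a deterministic design and the noise assumptions of \cite{BRT}, and the condition $s\le c\sqrt{n/\log p}$ is replaced by $s\log(p/s)=o(n)$. That estimator involves a search over supports. In Section \ref{s:poly} we attain \eqref{new} in polynomial time for all $q\in[1,\infty]$, when $s=o(\sqrt{n/\log p})$ and under conditions that cover subgaussian random designs. The estimators do not use $|\theta^*|_2$ or $\kappa$, and $s$ is used only for the exact constant when $q=\infty$. Section \ref{s:low} gives the matching lower bounds. All proofs are in the appendices.

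\section{Assumptions on the model}\label{s:ass}

A random vector $\eta$ is \emph{subgaussian with variance parameter} $\gamma^2$ if $\E\exp(a^T\eta)\le\exp(\gamma^2|a|_2^2/2)$ for all $a$. Such a vector is centred. We denote by $x_i,w_i,z_i$ the rows of $X,W,Z$, viewed as column vectors. The following four conditions are those of \cite{BRT}.
{\it
\begin{itemize}
\item[(A1)] The design $X$ is non-random.
\item[(A2)] The variables $\xi_i$ are independent and subgaussian with variance parameter $\sigma^2$.
\item[(A3)] The vectors $w_i$ are independent, independent of $\xi$, and subgaussian with variance parameter $\sigma_*^2$. The matrices $D_i=\E w_iw_i^T$ are diagonal.
\item[(A4)] A diagonal estimator $\hat D$ of $D=\frac1n\sum_iD_i$ is available such that, for all $\varepsilon\in(0,1)$,
\[
\bP\Big[\max_j|\hat D_{jj}-D_{jj}|\ge c_b\sqrt{\log(c_b'p/\varepsilon)/n}\Big]\le\varepsilon .
\]
\end{itemize}}
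\noindent The coordinates of $w_i$ may be dependent, and their law may vary with $i$. As in \cite{BRT}, the parameters $\sigma$ and $\sigma_*$ may be used for tuning.

Our statements are asymptotic as $n\to\infty$. The positive numbers $\sigma,\sigma_*,c_b,c_b'$, the numbers $\kappa,L$ introduced below, and an arbitrarily small tolerance $\delta\in(0,1/10]$ are fixed. Everything else may vary with $n$. The upper bounds are therefore uniform over the models considered, and $|\theta^*|_2$ need not be bounded. We write w.h.p.\ for ``with probability tending to 1''. Constants $C,c>0$ depend only on the fixed numbers other than $\delta$, while $C_\delta,c_\delta$ may also depend on $\delta$. Finally,
\[
J=\supp\theta^*,\quad v=v(\theta^*),\quad \hat\Psi=\tfrac1nZ^TZ-\hat D,\quad S(\theta)=\tfrac1nZ^T(y-Z\theta)+\hat D\theta .
\]

\section{Sparse eigenvalues and sensitivities}\label{s:eig}

Let $\Psi=X^TX/n$. For a vector $a$, we write $|a|_0$ for the size of its support and $a_A$ for the vector equal to $a$ on $A$ and to zero elsewhere. For a positive semidefinite matrix $M$, we set $|a|_M=(a^TMa)^{1/2}$. The canonical basis is $e_1,\dots,e_p$. Fix $0<\kappa<L$ with $L\ge1$. We use the sparse Riesz condition of \cite{ZH} at a level $k$.
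{\it
\begin{itemize}
\item[(A5)] $\kappa|a|_2^2\le|a|_\Psi^2\le L|a|_2^2$ whenever $|a|_0\le2k$.
\end{itemize}}
\noindent It holds w.h.p.\ if $k\log(ep/k)=o(n)$ and the rows of $X$ are i.i.d.\ subgaussian, with a bounded variance parameter and covariance eigenvalues in a fixed compact subset of $(\kappa,L)$.

The results of \cite{BRT} are instead expressed through the sensitivity $\kappa_q(s,u)$. It is the minimum of $|\Psi a|_\infty/|a|_q$ over the vectors $a\ne0$ such that $|a_{A^c}|_1\le u|a_A|_1$ for some $A$ with $|A|\le s$. The condition $\kappa_q(s,u)\ge cs^{-1/q}$ does not imply (A5), which includes an upper bound. Conversely, (A5) does not imply that condition when $q>2$. Indeed, let $b$ be a unit vector with $b_1=0$ and $s-1$ equal non-zero entries, and let $\Psi=I-\frac12(e_1b^T+be_1^T)$. The spectrum of $\Psi$ lies in $[1/2,3/2]$. However, $\Psi(b+e_1/2)=3b/4$, so that $\kappa_q(s,u)\le\frac32(s-1)^{-1/2}$ for every $q$.

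\section{Estimator based on penalised corrected least squares}\label{s:pen}

Consider the corrected least squares criterion, as in \cite{LW}, and the entropy function:
\[
F(\theta)=\theta^T\hat\Psi\theta-\tfrac2ny^TZ\theta,\qquad H(r)=r\log(ep/r),\quad H(0)=0 .
\]
Let $\hat\kappa$ be the minimum of $a^T\hat\Psi a$ over the $2k$-sparse unit vectors. If $\hat\kappa\le0$, set $\hat\theta=0$. Otherwise, let $\bar\theta$ minimise $F$ over the $k$-sparse vectors, and let $\hat\theta$ solve
\begin{equation}\label{pen}
\min_{|\theta|_0\le k}\big\{F(\theta)+\beta H(|\theta|_0)\big\},\qquad
\beta=(1+3\delta)^2\,\frac{2v(\bar\theta)}n\Big(1+\frac{\sigma_*^2}{\hat\kappa}\Big).
\end{equation}
Penalties of this shape come from Gaussian model selection, see \cite{BM,ABDJ}.

\begin{theorem}\label{t:pen}
Assume (A1)--(A5) and let $\theta^*$ be $s$-sparse. Suppose that
\[
s\to\infty,\qquad s=o(k),\qquad k=o(p),\qquad k\log(p/k)=o(n).
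\]
Then, with probability tending to 1,
\begin{align}
|\hat\theta-\theta^*|_q&\le(1+C\delta)\,\psi_q\sqrt{V(\theta^*)/n}\qquad\text{for all }q\in[1,2],\label{up1}\\
\frac1n|X(\hat\theta-\theta^*)|_2^2&\le(1+C\delta)\,v(\theta^*)\Big(1+\frac{\sigma_*^2}\kappa\Big)\frac{2s\log(p/s)}n,\label{up2}
\end{align}
where $C$ is an absolute constant.
\end{theorem}

The proof is in Appendix B. The integer $k$ is only a crude upper bound on the sparsity, and $k/s$ may grow arbitrarily slowly. A suitable $k$ exists as soon as $s\to\infty$, $s/p\to0$ and $s\log(p/s)=o(n)$.

It is not obvious that the Gaussian constant should be valid under (A3). The score $S(\theta^*)$ is quadratic in the noise, so its covariance involves third and fourth moments of $w_i$, which need not be those of a Gaussian vector. We show in Lemma \ref{l:score} that the excess variance is essentially confined to a subspace of bounded dimension, where it is harmless.

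\section{Estimator computable in polynomial time}\label{s:poly}

We now start from the conic estimator, remove its bias, and threshold. The construction splits the sample, so we need conditions that survive the removal of a few rows. They replace (A1), (A4) and (A5).
{\it
\begin{itemize}
\item[(B1)] The $x_i$ are independent, and independent of $(\xi,W)$. Each $x_i-\E x_i$ is subgaussian with variance parameter $L$, and $|\E x_i|_\infty\le B$, where $B\ge1$.
\item[(B2)] $\kappa\le\frac1{|I|}\sum_{i\in I}\E(x_i^Ta)^2\le L$ for all $2k$-sparse unit vectors $a$ and all sets $I$ of at least $(1-\delta)n$ rows.
\item[(B3)] The diagonal matrix $\hat D$ is computed from independent auxiliary data, or from the batch $I_0$ defined below. For all $j$ and $\varepsilon\in(0,1)$,
$\bP\big[|\hat D_{jj}-D_{jj}|\ge c_b\sqrt{\log(c_b'/\varepsilon)/n}\big]\le\varepsilon$.
\end{itemize}}
\noindent A deterministic design satisfies (B1) when its entries are bounded by $B$. For i.i.d.\ rows that are subgaussian with variance parameter $L$ and have covariance $\Sigma\succeq\kappa I$, conditions (B1) and (B2) hold with $B=1$ and every $k$. Nothing else is asked of $\Sigma$. Condition (B3) holds in particular when $D$ is known.

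\medskip\noindent\emph{Step 1: batches.} Draw i.i.d.\ labels $\ell_i\in\{0,\dots,k+1\}$, independent of the data, with probabilities $\pi_t=\delta/(2(t+1)^2)$ for $t\le k$ and $\pi_{k+1}=1-\sum_{t\le k}\pi_t\ge1-0.9\delta$. Set
\[
I_t=\{i:\ell_i=t\},\qquad \hat\Psi_t=\frac1{n\pi_t}\sum_{i\in I_t}z_iz_i^T-\hat D .
\]

\noindent\emph{Step 2: conic estimator.} For a large enough constant $C_0$, let $(\tilde\theta,\tilde u)$ solve the program of \cite{BRT}:
\[
\min\big\{|\theta|_1+u:\ |\theta|_2\le u,\ |S(\theta)|_\infty\le C_0(1+u)\sqrt{(\log p)/n}\big\}.
\]

\noindent\emph{Step 3: approximate inverse.} Let $\eta=\delta/L$, and let ${\rm soft}(g,\tau)$ have coordinates ${\rm sign}(g_l)(|g_l|-\tau)_+$. For each $j\le p$, start from $g_1=e_j$, $\tau_1=0$, and compute for $t=1,\dots,k$
\begin{equation}\label{iter}
a_t={\rm soft}(g_t,\tau_t),\quad \omega_t=\frac{t^2|a_t|_2}{\sqrt k},\quad g_{t+1}=g_t-\eta\hat\Psi_ta_t,\quad \tau_{t+1}=\tau_t+2\omega_t .
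\end{equation}
Set $\hat m_j=\eta\sum_{t=1}^ka_t$.

\medskip\noindent\emph{Step 4: bias correction.} Define
\begin{align*}
T_j&=\tilde\theta_j+\hat m_j^T\Big\{\frac1{n\pi_{k+1}}\sum_{i\in I_{k+1}}z_i(y_i-z_i^T\tilde\theta)+\hat D\tilde\theta\Big\},\\
\hat\nu^2&=(1+4\delta)^2\,\frac{v(\tilde\theta)}n\Big\{\delta+\max_j\hat m_j^T(\hat\Psi_{k+1}+\sigma_*^2I)\hat m_j\Big\}_+ .
\end{align*}

\noindent\emph{Step 5: thresholding.} Let $r(j)$ be the rank of $|T_j|$ in decreasing order, ties being broken by the index. Set
\[
\lambda_r=\hat\nu\sqrt{2\log\big(p/\min(r,\sqrt p)\big)},\qquad
\hat\theta^P_j=T_j\,\mathbf 1\{|T_j|>\lambda_{r(j)}\}.
\]
For the sup-norm we also define a variant $\hat\theta^\infty$, which uses $s$. Let $\lambda'=\hat\nu(\sqrt{2\log s}+\delta\sqrt{\log p})$. If $|T_j|>\lambda_1$, then $\hat\theta_j^\infty=T_j$. Otherwise $\hat\theta_j^\infty$ is the midpoint of the smallest interval containing $0$ and $T_j\pm\lambda'$.

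\begin{theorem}\label{t:poly}
Assume (A2), (A3), (B1)--(B3), and let $\theta^*$ be $s$-sparse, $s\ge1$. There is $c_\delta>0$ with the following property. If
\[
k\le\min\Big(p,\ \frac{c_\delta\,n}{B^2\log p}\Big)\qquad\text{and}\qquad s=o(\sqrt k),
\]
then for each fixed $q\in[1,\infty)$, with probability tending to 1,
\[
|\hat\theta^P-\theta^*|_q\le(1+C\delta)\,\psi_q\sqrt{\frac{V(\theta^*)}n},\qquad
|\hat\theta^\infty-\theta^*|_\infty\le(1+C\delta)\,\psi_\infty\sqrt{\frac{V(\theta^*)}n}.
\]
On the same event, $|\hat\theta^P-\theta^*|_\infty$ is at most four times the last bound.
\end{theorem}

The proof is in Appendix C. For the i.i.d.\ designs described above and $p\ge n$, we can take $k=\lfloor c_\delta n/\log p\rfloor$. A single estimator is then sharp for all finite $q$ and all $s=o(\sqrt{n/\log p})$.

Step 4 follows the debiasing method of \cite{ZZ,JM}, which was brought to errors-in-variables models in \cite{BCK}. Thresholds depending on the rank are taken from \cite{ABDJ}. Step 3 is a form of the linearised Bregman iteration \cite{YOGD}, run with a fresh batch and a larger threshold at each step. An approximate inverse that needs no sparsity is already constructed in \cite{JM}, from the whole design. This cannot be done directly here, because $Z$ and the residual $y-Z\theta^*$ are dependent. Iteration \eqref{iter} gives vectors that invert $\hat\Psi_{k+1}$ approximately without having seen the last batch, and whose variance is small enough for the exact constant.

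We do not know whether \eqref{new} can be attained in polynomial time for prediction, or for $s$ much larger than $\sqrt n$.

\section{Minimax lower bounds for arbitrary estimators}\label{s:low}

For the lower bounds we take Gaussian noises with known variances. Let
\[
\Theta(s,R)=\{\theta:\ |\theta|_0\le s,\ |\theta|_2=R\}.
\]
Let $\mathcal P$ be either of two classes of designs. The first consists of the deterministic matrices satisfying (A5), where $k\le p$ and $k\log(ep/k)=o(n)$. The second consists of the random matrices, independent of $(\xi,W)$, with i.i.d.\ $\mathcal N(0,\Sigma)$ rows and $\kappa I\preceq\Sigma\preceq LI$.

\begin{theorem}\label{t:low}
Let the entries of $\xi$ and $W$ be jointly independent, with laws $\mathcal N(0,\sigma^2)$ and $\mathcal N(0,\sigma_*^2)$. Fix $R>0$, $q\in[1,\infty]$ and $\varepsilon\in(0,1)$. Suppose that $s\to\infty$, $s/p\to0$ and $s\log(p/s)=o(n)$. If $q=\infty$, suppose also that $s\log p=o(n)$. Then
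\begin{align*}
&\inf_{\hat\vartheta}\ \sup_{\mathcal P}\ \sup_{\theta\in\Theta(s,R)}\bP\Big[|\hat\vartheta-\theta|_q\ge(1-\varepsilon)\psi_q\sqrt{V(\theta)/n}\Big]\to1,\\
&\inf_{\hat\vartheta}\ \sup_{\mathcal P}\ \sup_{\theta\in\Theta(s,R)}\bP\Big[\frac1n|X(\hat\vartheta-\theta)|_2^2\ge(1-\varepsilon)v(\theta)\Big(1+\frac{\sigma_*^2}\kappa\Big)\frac{2s\log(p/s)}n\Big]\to1,
\end{align*}
where the infima are over all estimators, possibly randomised.
\end{theorem}

The proof is in Appendix D. Since $\delta$ and $\varepsilon$ are arbitrary, the leading constants in Theorems \ref{t:pen} and \ref{t:poly} cannot be improved.

The lower bound of \cite{BRT} fixes one Gaussian law for the design. The natural choice $\Sigma=\kappa I$ does not give the right constant. Indeed, with $\gamma=\kappa/(\kappa+\sigma_*^2)$, the law of $y_i$ given $z_i$ is then $\mathcal N(\gamma z_i^T\theta,\sigma^2+\gamma\sigma_*^2R^2)$. This is an ordinary regression with isotropic design. By \cite{SC,GGWM}, the $\ell_2$-bound in \eqref{new} is then attainable with $\sigma^2+\gamma\sigma_*^2R^2$ in place of $\sigma^2+\sigma_*^2R^2$, and the ratio of these two numbers can be arbitrarily small. In our proof $\Sigma$ varies with $\theta$, while staying within $o(1)$ of a multiple of the identity in operator norm. Thus a vanishing uncertainty about the design already raises the constant to its worst value. A cost of not knowing the covariance also appears, at the level of rates, in the non-sparse prediction problem of \cite{DPR}.

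\section*{Appendix A. Bounds on stochastic error terms}

In this appendix we assume (A2), (A3) and (B1). The bound $B$ is not used, so every deterministic design is covered. We use standard facts on subgaussian and subexponential variables and on nets, see \cite{Ver}.

\begin{lemma}\label{l:gram}
Let $I$ be a set of rows. Let $a,a'$ be such that $|a|_2$, $|a'|_2$, $\frac1n\sum_{i\in I}\E(x_i^Ta)^2$ and $\frac1n\sum_{i\in I}\E(x_i^Ta')^2$ are bounded by a constant. For $1\le x\le n$, with probability at least $1-6e^{-x}$,
\[
\Big|\frac1n\sum_{i\in I}a^T(z_iz_i^T-\E z_iz_i^T)a'\Big|\le C\sqrt{x/n}.
\]
\end{lemma}
\begin{proof}
Write $z_i=\E z_i+(z_i-\E z_i)$ and expand. The two linear terms are subgaussian with variance parameter $C/n$. The quadratic term is an average of independent centred variables with bounded subexponential norms, and Bernstein's inequality applies.
\end{proof}

For a set $I$ of rows, define
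\[
\epsilon_i=\xi_i-w_i^T\theta^*,\qquad \zeta=\frac1n\sum_{i\in I}(z_i\epsilon_i+D_i\theta^*),\qquad G=\frac1n\sum_{i\in I}\E x_ix_i^T+\sigma_*^2I_p .
\]
The summands of $\zeta$ are independent and centred. When $I$ contains all the rows, $S(\theta^*)=\zeta+(\hat D-D)\theta^*$.

\begin{lemma}\label{l:score}
There is a decomposition $\zeta=\zeta'+\zeta''$ such that $\E|G^{-1/2}\zeta''|_2^2\le C_\delta v/n$ and, for all $m\in\R^p$ and $0\le x\le c_\delta n$,
\[
\bP\big[|m^T\zeta'|>(1+\delta)|m|_G\sqrt{2vx/n}\big]\le2e^{-x}.
\]
\end{lemma}
\begin{proof}
Dividing $\epsilon_i$ and $\zeta$ by $\sqrt v$, we may assume that $\epsilon_i$ has variance parameter $v=1$. Let $|m|_G\le1$, so that $|m|_2\le1/\sigma_*$. Set $\alpha_i=m^T\E x_i$ and $U_i=m^Tz_i\epsilon_i-\E(m^Tz_i\epsilon_i)$. The variable $U_i-\alpha_i\epsilon_i$ is centred, with subexponential norm at most $C$. We first show that
\begin{equation}\label{mgf}
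\log\E e^{tU_i}\le\frac{t^2}2\big\{(1+\delta)\max(\E U_i^2,\alpha_i^2)+\delta\big\},\qquad|t|\le c_\delta .
\end{equation}
H\"older's inequality with exponent $1+\delta/2$ bounds the left side by $(1+\delta/2)t^2\alpha_i^2/2+C_\delta t^2$ for small $|t|$. This gives \eqref{mgf} if $\alpha_i^2\ge4C_\delta/\delta$. Otherwise the subexponential norm of $U_i$ is bounded in terms of $\delta$. Then $\E e^{tU_i}\le1+t^2\E U_i^2/2+C_\delta'|t|^3$ for small $|t|$, which again gives \eqref{mgf}.

Next we bound the variance. Let $f_i=\E(\epsilon_i^2w_i)$ and $M_i=\E(\epsilon_i^2w_iw_i^T)$. Then $|f_i|_2\le C\sigma_*$. As $x_i$ is independent of $(\epsilon_i,w_i)$,
\[
\E U_i^2\le\E(m^Tx_i)^2+2\alpha_im^Tf_i+m^TM_im\le(1+\delta)\E(m^Tx_i)^2+\delta^{-1}(m^Tf_i)^2+m^TM_im .
\]
If $P$ is an orthogonal projection of rank $d$, the inequality of \cite{HKZ} states that
\[
\bP\big[|Pw_i|_2^2>\sigma_*^2(d+2\sqrt{dx}+2x)\big]\le e^{-x},\qquad x>0.
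\]
By the Cauchy--Schwarz inequality,
\[
\tr(PM_i)\le\sigma_*^2d+\E\big[\epsilon_i^2(|Pw_i|_2^2-\sigma_*^2d)_+\big]\le\sigma_*^2(d+C\sqrt d).
\]
The $d$-th largest eigenvalue of $M_i$ is therefore at most $\sigma_*^2(1+C/\sqrt d)$. Hence the positive part of $M_i-(1+\delta)\sigma_*^2I_p$ has trace at most $C_\delta\sigma_*^2$. Summing over $i$, we obtain a matrix $N\succeq0$, not depending on $m$, with $\tr N\le C_\delta\sigma_*^2$ and
\begin{equation}\label{var}
\frac1n\sum_{i\in I}\max(\E U_i^2,\alpha_i^2)\le(1+\delta)|m|_G^2+m^TNm .
\end{equation}

The matrix $G^{-1/2}NG^{-1/2}$ has trace at most $C_\delta$. Let $P$ now be its spectral projection for the eigenvalues larger than $\delta$. The rank of $P$ is at most $C_\delta/\delta$. Set $\zeta''=G^{1/2}PG^{-1/2}\zeta$ and $\zeta'=\zeta-\zeta''$. The bound on $\zeta''$ follows by applying \eqref{var} to $m=G^{-1/2}e$, where $e$ runs over an orthonormal basis of the range of $P$.

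Finally, $m^T\zeta'=\bar m^T\zeta$ with $\bar m=G^{-1/2}(I_p-P)G^{1/2}m$. We have $|\bar m|_G\le1$ and $\bar m^TN\bar m\le\delta$. By \eqref{mgf} and \eqref{var} applied to $\bar m$,
\[
\log\E\exp(tn\,m^T\zeta')\le\frac{nt^2}2\big\{(1+\delta)(1+2\delta)+\delta\big\}\le\frac{nt^2}2(1+2\delta)^2,\qquad|t|\le c_\delta .
\]
Chernoff's bound gives the lemma with $2\delta$ in place of $\delta$. It remains to halve $\delta$.
\end{proof}

\section*{Appendix B. Proof of Theorem \ref{t:pen}}

We begin with a deterministic lemma. It splits a sparse vector into two nearly orthogonal parts, one of which has few possible supports.

\begin{lemma}\label{l:split}
Assume (A5) and $s=o(k)$. Fix $K\ge1$ and $\eta\in(0,1)$. For $n$ large, there is a family $\mathcal A$ of at most $\exp(C(K,\eta,L)s)$ sets, each containing $J$ and of size at most $Ks$, with the following property. If $|J\cup\supp\Delta|\le Ks$, then some $A\in\mathcal A$ satisfies
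\[
|\Delta_A^T\Psi\Delta_{A^c}|\le(2L+1)\eta|\Delta|_2^2 .
\]
\end{lemma}
\begin{proof}
For each $A$ with $|A|\le Ks$, fix an $\eta$-net $\mathcal N_A$ of the Euclidean unit ball of $\R^A$, with at most $(3/\eta)^{Ks}$ points. For $u\in\mathcal N_A$, let $E(u)=\{j:|(\Psi u)_j|>\eta/\sqrt{Ks}\}$. By (A5), $|(\Psi u)_{E}|_2\le L$ whenever $|E|\le2k$. Since $L^2Ks/\eta^2<2k$ for $n$ large, it follows that $|E(u)|\le L^2Ks/\eta^2$.

Call a successor of $A$ any set of size at most $Ks$ of the form $A\cup E$, where $E\subset E(u)$ for some $u\in\mathcal N_A$. Let $\mathcal A$ consist of the sets reached from $J$ in at most $M=\lceil\eta^{-2}\rceil$ such steps. Each set has $e^{O(s)}$ successors, so $|\mathcal A|=e^{O(s)}$.

We may assume that $|\Delta|_2=1$. Put $A_0=J$. Given $A_l$, choose $u_l\in\mathcal N_{A_l}$ within $\eta$ of $\Delta_{A_l}$, and put $A_{l+1}=A_l\cup(E(u_l)\cap\supp\Delta)$. The sets $A_{l+1}\setminus A_l$ are disjoint, so $|\Delta_{A_{l+1}\setminus A_l}|_2\le\eta$ for some $l<M$. For this $l$,
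\[
\Delta_{A_l}^T\Psi\Delta_{A_l^c}=\Delta_{A_l}^T\Psi\Delta_{A_{l+1}\setminus A_l}+(\Delta_{A_l}-u_l)^T\Psi\Delta_{A_{l+1}^c}+u_l^T\Psi\Delta_{A_{l+1}^c}.
\]
In absolute value, the first two terms are each at most $L\eta$, and the third is at most $\eta|\Delta|_1/\sqrt{Ks}\le\eta$.
\end{proof}

We turn to the theorem. The bounds \eqref{up1} and \eqref{up2} decrease with $\kappa$. We may thus replace $\kappa$ by the smallest $2k$-sparse eigenvalue of $\Psi$, which stays in a fixed compact subset of $(0,\infty)$. Write
\[
S=S(\theta^*),\qquad \mu=\frac{2v}n\Big(1+\frac{\sigma_*^2}\kappa\Big),\qquad \Lambda^2=\mu H(s),\qquad\beta_0=(1+2\delta)^2\mu .
\]

\medskip\noindent\emph{Stochastic terms.} Apply Lemma \ref{l:gram} on $1/4$-nets of the $2k$-sparse unit spheres, with $x=CH(k)=o(n)$. Together with (A4), this gives
\begin{equation}\label{rip}
\sup_{|a|_0\le2k,\ |a|_2=1}|a^T(\hat\Psi-\Psi)a|=o_P(1).
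\end{equation}
We use Lemma \ref{l:score} with all the rows and with $\delta/3$ in place of $\delta$. For $2k$-sparse $a$ we have $2v|a|_G^2/n\le\mu|a|_\Psi^2$. Also $\log p=o(H(s))$, because $s\to\infty$. Hence, uniformly over such $a$,
\[
|a^T(S-\zeta')|\le|a^T\zeta''|+|a^T(\hat D-D)\theta^*|\le|a|_\Psi\,O_P(\sqrt{\mu\log p})=|a|_\Psi\,o_P(\Lambda).
\]
Let $|A|\le2k$ and $x=o(n)$. A $\delta/3$-net of the unit sphere of $(\R^A,|\cdot|_\Psi)$ shows that, with probability at least $1-2e^{-x}$,
\begin{equation}\label{oneset}
|a^T\zeta'|\le(1+\delta)\sqrt{\mu(x+C_\delta|A|)}\,|a|_\Psi\qquad\text{for all $a$ supported in $A$}.
\end{equation}
Take the union bound over the sets $A\supset J$ with $|A\setminus J|=r\le k$, using $x=H(r)+r+s$. There are at most $e^{H(r)}$ such sets for each $r$. Since $r=o(H(r))$ uniformly in $1\le r\le k$, we obtain that w.h.p., uniformly in $a$,
\begin{equation}\label{noise}
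|a^TS|\le\big\{\sqrt{\beta_0H(r)}+o_P(\Lambda)\big\}|a|_\Psi\qquad\text{whenever }|a_{J^c}|_0\le r\le k .
\end{equation}

\medskip\noindent\emph{Rough bounds.} For every $a$,
\[
F(\theta^*+a)-F(\theta^*)=a^T\hat\Psi a-2a^TS .
\]
As $F(\bar\theta)\le F(\theta^*)$, \eqref{rip} and \eqref{noise} give $|\bar\theta-\theta^*|_2=O_P(\sqrt{\mu H(k)})=o_P(\sqrt v)$. The function $\sqrt{v(\cdot)}$ is $\sigma_*$-Lipschitz, so $v(\bar\theta)/v\to1$ in probability. By \eqref{rip}, $\hat\kappa/\kappa\to1$ as well. Therefore $\beta/\mu\to(1+3\delta)^2$ in probability, and $\beta\ge(1+\delta)\beta_0$ w.h.p.

Let $\Delta=\hat\theta-\theta^*$ and $\hat r=|\hat\theta|_0$. Comparing $\hat\theta$ with $\theta^*$ in \eqref{pen} gives
\begin{equation}\label{basic}
\Delta^T\hat\Psi\Delta+\beta H(\hat r)\le2\Delta^TS+\beta H(s).
\end{equation}
We insert \eqref{rip}, \eqref{noise} and the inequality
\[
2|\Delta|_\Psi\sqrt{\beta_0H(\hat r)}\le(1+\delta/2)^{-1}|\Delta|_\Psi^2+(1+\delta/2)\beta_0H(\hat r).
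\]
It follows that $|\Delta|_\Psi^2+\mu H(\hat r)\le C_\delta\Lambda^2$ w.h.p. The function $H$ is increasing, and $H(Ks)/H(s)\to K$ for fixed $K$. Thus there is a constant $K$, depending on $\delta$, such that w.h.p.
\[
|J\cup\supp\hat\theta|\le Ks,\qquad|\Delta|_2\le C_\delta\Lambda .
\]
Uniformly over $0\le r\le Ks$, we have $H(r)=r\log(p/s)+O(s)$, and hence
\begin{equation}\label{lin}
\mu H(r)=(r/s+o(1))\Lambda^2 .
\end{equation}

\medskip\noindent\emph{The term $\Delta^TS$ is small.} Apply Lemma \ref{l:split} with a sufficiently small fixed $\eta$. W.h.p.\ we obtain $A\in\mathcal A$ such that $a=\Delta_A$ and $b=\Delta_{A^c}$ satisfy $|a^T\Psi b|\le\delta^3\Lambda^2$. The family $\mathcal A$ is deterministic and has $e^{O(s)}$ members. A union bound in \eqref{oneset} with $x=O(s)$ thus yields $a^TS=o_P(\Lambda^2)$.

Since $A\supset J$, we have $b=\hat\theta_{A^c}$. Let $r=|b|_0$. The vector $\hat\theta-b=\theta^*+a$ has $\hat r-r$ non-zero components. Comparing it with $\hat\theta$ in \eqref{pen} gives
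\[
\Delta^T\hat\Psi\Delta-a^T\hat\Psi a-2b^TS+\beta\{H(\hat r)-H(\hat r-r)\}\le0 .
\]
Put $u=\sqrt{\beta_0H(r)}$. By \eqref{rip}, \eqref{noise} and \eqref{lin}, w.h.p.
\[
(|b|_\Psi-u)^2+\delta u^2=|b|_\Psi^2-2|b|_\Psi u+(1+\delta)u^2\le3\delta^3\Lambda^2 .
\]
Hence $u\le\sqrt3\,\delta\Lambda$ and $|b|_\Psi\le\sqrt3(1+\sqrt\delta)\delta\Lambda$. Since $3(1+\sqrt\delta)<4$, another use of \eqref{noise} shows that $\Delta^TS\le4\delta^2\Lambda^2$ w.h.p.

\medskip\noindent\emph{Conclusion.} Returning to \eqref{basic}, and using \eqref{rip} and \eqref{lin}, we find that w.h.p.
\[
\kappa|\Delta|_2^2\le|\Delta|_\Psi^2\le(1+3\delta)^2(1+9\delta^2-\hat r/s)\Lambda^2 .
\]
As $\Lambda^2=(1+o(1))\kappa V(\theta^*)\psi_2^2/n$, this proves \eqref{up2}, and \eqref{up1} for $q=2$. Moreover,
\[
|\Delta|_1^2\le s(1+\hat r/s)|\Delta|_2^2\le(1+3\delta)^2(1+9\delta^2)^2\,s\Lambda^2/\kappa,
\]
which is \eqref{up1} for $q=1$. The remaining cases follow from $|\Delta|_q\le|\Delta|_1^{2/q-1}|\Delta|_2^{2-2/q}$.\qed

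\section*{Appendix C. Proof of Theorem \ref{t:poly}}

The assumptions imply that $p\to\infty$, $s\sqrt{(\log p)/n}\to0$, and $s\le\sqrt p$ for $n$ large. In this appendix $\Psi=\frac1n\sum_i\E x_ix_i^T$. For a matrix, $|\cdot|_\infty$ is the largest absolute value of an entry. The first lemma is the case $q=1$ of \eqref{old}. We recall the argument of \cite{BRT} to check it under the present assumptions.

\begin{lemma}\label{l:pilot}
W.h.p., $|\tilde\theta-\theta^*|_1\le Cs\sqrt{v(\log p)/n}$.
\end{lemma}
\begin{proof}
Let $\rho=\sqrt{(\log p)/n}$ and $\Delta=\tilde\theta-\theta^*$. By Lemmas \ref{l:gram} and \ref{l:score} and by (B3), w.h.p.\ $|\hat\Psi-\Psi|_\infty\le C\rho$ and $(\theta^*,|\theta^*|_2)$ is feasible. Then
$|\tilde\theta|_1+|\tilde\theta|_2\le|\tilde\theta|_1+\tilde u\le|\theta^*|_1+|\theta^*|_2$.
This gives $|\Delta_{J^c}|_1\le2|\Delta_J|_1$ and $\tilde u\le|\theta^*|_2+|\Delta|_1$. As $\hat\Psi\Delta=S(\theta^*)-S(\tilde\theta)$, we obtain
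\[
|\Delta|_1\le3\sqrt s|\Delta|_2,\qquad|\Psi\Delta|_\infty\le C\rho(\sqrt v+|\Delta|_1).
\]
We now use Maurey's sampling argument. If $\Delta\neq0$, let $d$ be the average of $2k$ independent vectors equal to $|\Delta|_1{\rm sign}(\Delta_l)e_l$ with probability $|\Delta_l|/|\Delta|_1$. By (B2), $d^T(\Psi-\kappa I)d\ge0$. Taking the expectation over $d$ gives
\[
|\Delta|_\Psi^2\ge\kappa|\Delta|_2^2-L|\Delta|_1^2/(2k-1)\ge\kappa|\Delta|_1^2/(18s)
\]
for $n$ large. Hence $|\Psi\Delta|_\infty\ge\kappa|\Delta|_1/(18s)$, and the lemma follows because $s\rho\to0$.
\end{proof}

For $1\le t\le k+1$, let $R_t=\{i:\ell_i\ge t\}$ and $\Pi_t=\sum_{u\ge t}\pi_u$. Define
\[
\Psi_t=\frac1{n\Pi_t}\sum_{i\in R_t}\E x_ix_i^T,\qquad D_{(t)}=\frac1{n\Pi_t}\sum_{i\in R_t}D_i .
\]
Let $\mathcal F_t$ be generated by the auxiliary data, the sets $I_0,\dots,I_{t-1}$ and the observations in these sets. Then $\hat D$, $R_t$ and $a_t$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the rows in $R_t$ keep their original laws. Their labels are i.i.d., independent of the data, and equal to $u\ge t$ with probability $\pi_u/\Pi_t$.

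\begin{lemma}\label{l:inv}
W.h.p., for all $j\le p$,
\[
|\hat m_j|_2\le\frac{(1-\delta)^{-2}}{\kappa},\qquad|\hat m_j|_{\Psi_{k+1}}\le\frac{(1-\delta)^{-2}}{\sqrt\kappa},\qquad|e_j-\hat\Psi_{k+1}\hat m_j|_\infty\le\frac{C_\delta}{\sqrt k}.
\]
\end{lemma}
\begin{proof}
W.h.p.\ $|R_{k+1}|\ge(1-\delta)n$. By (B2), we then have, for all $t$ and all $2k$-sparse $a$,
\begin{equation}\label{eig}
(1-\delta)\kappa|a|_2^2\le|a|_{\Psi_t}^2\le2L|a|_2^2,\qquad(1-\delta)\Psi_{k+1}\preceq\Psi_t .
\end{equation}
By (B3) and Hoeffding's inequality, $\max_t|\hat D-D_{(t)}|_\infty\le C\sqrt{(\log p)/n}$ w.h.p.

Fix $j$, $t\le k$ and $u\in\{t,k+1\}$. Condition on $\mathcal F_t$, suppose that $a_t$ is $k$-sparse and non-zero, and put $a=a_t/|a_t|_2$. For $l\le p$, let $c_i=e_l^T(\E z_iz_i^T)a$. Then
\[
\pi_u\,e_l^T(\hat\Psi_u+\hat D-\Psi_t-D_{(t)})a=\frac1n\sum_{i\in I_u}(z_{il}z_i^Ta-c_i)+\frac1n\sum_{i\in R_t}\Big(\mathbf 1\{\ell_i=u\}-\frac{\pi_u}{\Pi_t}\Big)c_i .
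\]
We bound the first sum by Lemma \ref{l:gram}, given the labels. We bound the second by Hoeffding's inequality, noting that
\[
\frac1n\sum_ic_i^2\le\max_i\E z_{il}^2\cdot\frac1n\sum_ia^T(\E z_iz_i^T)a\le CB^2 .
\]
The total is at most $CB\sqrt{(\log p)/n}$ in absolute value, with probability at least $1-Cp^{-4}$. Now take the union bound over $j,l,t,u$, and recall that $\pi_u^{-1}\le8t^2/\delta$. If the constant $c_\delta$ of the theorem is small enough, then w.h.p., for all $j$ and $t\le k$,
\begin{equation}\label{fresh}
|a_t|_0\le k\quad\Longrightarrow\quad\max_{u\in\{t,k+1\}}|(\hat\Psi_u-\Psi_t)a_t|_\infty\le\omega_t .
\end{equation}

The rest of the proof is deterministic. Set $a_{k+1}={\rm soft}(g_{k+1},\tau_{k+1})$. We show by induction that every $a_t$ is $k$-sparse and that
\begin{equation}\label{desc}
|a_{t+1}|_2^2\le|a_t|_2^2-2\eta(1-\delta)|a_t|_{\Psi_t}^2 .
\end{equation}
We have $a_1=e_j$. Suppose that $a_t$ is $k$-sparse, and let $d=(I-\eta\Psi_t)a_t$. Since $\eta\le1$,
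\[
|g_{t+1}-d|_\infty\le|g_t-a_t|_\infty+\eta|(\hat\Psi_t-\Psi_t)a_t|_\infty\le\tau_t+\omega_t .
\]
Therefore $|(a_{t+1})_l|\le(|d_l|-\omega_t)_+$ for all $l$. Let $|A|\le k$ and $U=A\cup\supp a_t$. The submatrix of $\Psi_t$ indexed by $U$ has norm at most $2L$, so
\[
|d_A|_2^2\le|d_U|_2^2\le|a_t|_2^2-(2\eta-2L\eta^2)|a_t|_{\Psi_t}^2\le|a_t|_2^2\le k\omega_t^2 .
\]
Thus fewer than $k$ coordinates of $d$ exceed $\omega_t$ in absolute value, and $a_{t+1}$ is $k$-sparse. Taking $A=\supp a_{t+1}$ gives \eqref{desc}.

If $a_t\ne0$, then \eqref{desc} implies $|a_t|_2-|a_{t+1}|_2\ge\eta(1-\delta)|a_t|_{\Psi_t}^2/|a_t|_2$. With \eqref{eig}, we obtain in all cases
\[
|a_t|_2-|a_{t+1}|_2\ge\eta(1-\delta)^2\max\big(\kappa|a_t|_2,\ \sqrt\kappa\,|a_t|_{\Psi_{k+1}}\big).
\]
The left sides sum to at most $|a_1|_2=1$. This proves the first two bounds. It also shows that $|a_t|_2\le(1-\eta(1-\delta)^2\kappa)^{t-1}$, so that $\sum_t\omega_t\le C_\delta/\sqrt k$. Finally,
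\[
e_j-\hat\Psi_{k+1}\hat m_j=g_{k+1}+\eta\sum_{t=1}^k(\hat\Psi_t-\hat\Psi_{k+1})a_t .
\]
By \eqref{fresh}, its sup-norm is at most $\tau_{k+1}+|a_{k+1}|_2+2\sum_t\omega_t\le C_\delta/\sqrt k$.
\end{proof}

\noindent\emph{Expansion of $T_j$.} Condition on $\mathcal F_{k+1}$, which fixes the vectors $\hat m_j$, and apply Lemma \ref{l:score} with $I=I_{k+1}$. Then $G\preceq\Psi_{k+1}+\sigma_*^2I$. With $N_j=\hat m_j^T\zeta'/\pi_{k+1}$, we have
\[
T_j-\theta_j^*=N_j+\frac{\hat m_j^T\zeta''}{\pi_{k+1}}+\hat m_j^T(\hat D-D_{(k+1)})\theta^*+(e_j-\hat\Psi_{k+1}\hat m_j)^T(\tilde\theta-\theta^*).
\]
Each diagonal entry of $\hat D-D_{(k+1)}$ has second moment $O(1/n)$, so $\E|(\hat D-D_{(k+1)})\theta^*|_2^2=O(v/n)$. By Lemmas \ref{l:score}--\ref{l:inv} and $s=o(\sqrt k)$,
\begin{equation}\label{rem}
\max_j|T_j-\theta_j^*-N_j|=O_P\Big(\sqrt{\frac vn}+\frac s{\sqrt k}\sqrt{\frac{v\log p}n}\Big)=o_P\Big(\sqrt{\frac{v\log p}n}\Big).
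\end{equation}
Let $Q=\max_j\hat m_j^T(\Psi_{k+1}+\sigma_*^2I)\hat m_j$ and $\nu=\frac{1+\delta}{1-\delta}\sqrt{vQ/n}$. Lemma \ref{l:score} gives
\begin{equation}\label{tail}
\bP\big[|N_j|>\nu\sqrt{2x}\ \big|\ \mathcal F_{k+1}\big]\le2e^{-x},\qquad0\le x\le2\log p .
\end{equation}
By Lemma \ref{l:inv}, $vQ\le(1-\delta)^{-4}V(\theta^*)$ w.h.p. By Lemma \ref{l:gram}, applied conditionally on $\mathcal F_{k+1}$, the maximum in the definition of $\hat\nu$ equals $Q+o_P(1)$. By Lemma \ref{l:pilot}, $v(\tilde\theta)/v\to1$ in probability. Since $(1+\delta)^2/(1-\delta)<1+4\delta$, we conclude that w.h.p.
\begin{equation}\label{nu}
(1+\delta)\nu+c_\delta\sqrt{v/n}\le\hat\nu\le(1+C\delta)\sqrt{V(\theta^*)/n}.
\end{equation}

\medskip\noindent\emph{Components outside $J$.} Write $\bar r=\min(r,\sqrt p)$. Let $M_r$ be the number of indices $j$ with $|N_j|>(1+\delta)\nu\sqrt{2\log(p/\bar r)}$. As $\log(p/\bar r)\ge\frac12\log p$, \eqref{rem} and \eqref{nu} show that w.h.p., for all $r$,
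\[
\#\{j:|T_j-\theta_j^*|>\lambda_r\}\le M_r .
\]
By \eqref{tail}, $\E M_r\le2p(\bar r/p)^{1+2\delta}\le2rp^{-\delta}$. We apply Markov's inequality at the powers of two and use that $M_r$ is non-decreasing. It follows that w.h.p.\ $M_r\le\alpha r$ for all $r\le p$, where $\alpha=2p^{-\delta/2}\to0$. In particular $M_1=0$, and
\begin{equation}\label{sup}
\max_j|T_j-\theta_j^*|\le\lambda_1 .
\end{equation}
Suppose that $j\notin J$ has rank $r$ and $\hat\theta_j^P\ne0$. Then at least $r-s$ indices $l\notin J$ satisfy $|T_l|>\lambda_r$. Thus $r-s\le\alpha r$, so $r\le2s$ and $|T_j|>\lambda_{2s}$. There are at most $2\alpha s$ such indices $j$, and hence
\[
|\hat\theta^P_{J^c}|_q\le(2\alpha s)^{1/q}\lambda_1=o(\hat\nu\psi_q).
\]

\medskip\noindent\emph{Components in $J$.} We have $|\hat\theta^P_j-\theta_j^*|\le|T_j-\theta_j^*|+\lambda_{r(j)}$. By \eqref{tail}, the conditional expectation of $|N_j|^q\mathbf 1\{M_1=0\}$ is at most $C(q)\nu^q$. With \eqref{rem} and \eqref{nu}, this gives $|(T-\theta^*)_J|_q=o_P(\hat\nu\psi_q)$. The ranks are distinct, so
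\[
\Big(\sum_{j\in J}\lambda_{r(j)}^q\Big)^{1/q}\le\Big(\sum_{r\le s}\lambda_r^q\Big)^{1/q}\le\hat\nu\psi_q+\hat\nu\Big(\sum_{r\le s}\{2\log(s/r)\}^{q/2}\Big)^{1/q}=(1+o(1))\hat\nu\psi_q .
\]
Thus $|\hat\theta^P-\theta^*|_q\le(1+o_P(1))\hat\nu\psi_q$, and \eqref{nu} gives the first bound of the theorem. By \eqref{sup}, we also have $|\hat\theta^P-\theta^*|_\infty\le2\lambda_1\le4\hat\nu\psi_\infty$.

\medskip\noindent\emph{The estimator $\hat\theta^\infty$.} By \eqref{rem}--\eqref{nu}, w.h.p.\ $\max_{j\in J}|T_j-\theta_j^*|\le\lambda'\le\lambda_1$. If $|T_j|>\lambda_1$, then $j\in J$ by \eqref{sup}, and the error is at most $\lambda'$. Otherwise, the interval defining $\hat\theta_j^\infty$ contains $\theta_j^*$ and has length at most $\lambda_1+\lambda'$. In both cases the error is at most $(\lambda_1+\lambda')/2\le(1+\delta)\hat\nu\psi_\infty$.\qed

\section*{Appendix D. Proof of Theorem \ref{t:low}}

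Fix $\kappa'\in(\kappa,L)$ and $\delta\in(0,1/10]$. Let $v_R=\sigma^2+\sigma_*^2R^2$ and $V'=v_R(\kappa'+\sigma_*^2)/\kappa'^2$. We prove the bounds with $\kappa'$ in place of $\kappa$, up to factors $1-O(\delta)$. The theorem follows by taking $\kappa'$ close to $\kappa$ and $\delta$ small.

\medskip\noindent\emph{The least favourable designs.} Let $h\in\{0,\mu\}^{p-1}$ be random, with exactly $s-1$ non-zero entries. Its law and the number $\mu$ are chosen below, with $s\mu^2\to0$. Set
\[
r=\sqrt{R^2-(s-1)\mu^2},\qquad\theta=(r,h)\in\Theta(s,R),\qquad v_0=\sigma^2+\sigma_*^2r^2,\qquad b=r\sigma_*^2/v_0 .
\]
We describe one row, and split each vector into its first coordinate and the others, as in $x=(x^1,x')$. Given $h$, take $(g,x')\sim\mathcal N(0,\kappa'I_p)$, independent of the noises, and set
\[
x^1=g-b\,h^Tx' .
\]
The covariance matrix $\Sigma_h$ of $x$ is within $O(|h|_2)=o(1)$ of $\kappa'I$ in operator norm. So this law belongs to the second class for $n$ large, and $X$ belongs to the first class w.h.p. It suffices to prove that the events of the theorem have probability tending to 1 under the joint law of $(h,X,\xi,W)$, for every sequence of estimators.

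Put $e=\xi-rw^1\sim\mathcal N(0,v_0)$ and $y'=y-rz^1$. Then
\[
y'=h^Tx'+e,\qquad z^1+by'=g+(w^1+be).
\]
The second combination is of the kind used for conditional scores in \cite{StC}. By the choice of $b$, the variables $w^1+be$ and $e$ are uncorrelated. Hence $(g,w^1+be)$ is independent of $(x',w',e)$, and its law does not depend on $h$.

Let $\gamma=\kappa'/(\kappa'+\sigma_*^2)$. The vector $u=x'-\gamma z'$ is $\mathcal N(0,\gamma\sigma_*^2I)$ and independent of $z'$. Therefore
\begin{equation}\label{red}
y'=\gamma h^Tz'+\bar e,\qquad\bar e=h^Tu+e\sim\mathcal N(0,v_1),\qquad z'\sim\mathcal N(0,(\kappa'+\sigma_*^2)I),
\end{equation}
where $\bar e$ is independent of $z'$ and $v_1=v_0+\gamma\sigma_*^2(s-1)\mu^2\to v_R$.

For the prediction bound we need one more variable. The variables $\alpha=h^Tu/(\sqrt\gamma\sigma_*|h|_2)$ and $\alpha'=e/\sqrt{v_0}$ are independent and standard normal. We can write $\bar e/\sqrt{v_1}=\alpha\sin\varphi+\alpha'\cos\varphi$ with $\varphi\to0$. Let $u^\circ$ be obtained from $u$ by replacing $\alpha$ with $\alpha\cos\varphi-\alpha'\sin\varphi$ in its component along $h$. For each $h$, the vector $u^\circ$ is $\mathcal N(0,\gamma\sigma_*^2I)$ and independent of $(\bar e,z')$.

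We now give the statistician $(y',z')$ and $(g,w^1+be,u^\circ)$ for every row. These data determine $(y,Z)$. The second group is independent of $(h,y',z')$, so the likelihood of $h$ is that of the regression \eqref{red}. Below, $Z_l$ denotes the column of observations of $z_l'$.

\medskip\noindent\emph{A short list misses the support.} For $q<\infty$ and for prediction, take $\mu=(1-\delta)\sqrt{2V'\log(p/s)/n}$. We use the classical block prior, as in \cite{SC}. Choose $s-1$ disjoint blocks of size $N=\lfloor(p-1)/(s-1)\rfloor$. In each block, place one non-zero entry of $h$ uniformly at random, independently of the other blocks. We claim that for any fixed integer $M$ and any data-dependent set $\mathcal L$ with $|\mathcal L|\le Ms$,
\begin{equation}\label{list}
|\mathcal L\cap\supp h|=o_P(s).
\end{equation}
At most $Ms/\log N=o(s)$ blocks contain more than $\log N$ points of $\mathcal L$. Removing these points, we may assume that there is no such block. Fix a block and condition on $h$ outside it. Let $\bP_l$ be the law of the data when the non-zero entry is at $l$. Let $\bP_0$ be the law obtained by deleting the contribution of this entry from the conditional mean in \eqref{red}, with the variance $v_1$ unchanged. Under $\bP_l$ and given $Z_l$, the variable $\log(d\bP_l/d\bP_0)$ is $\mathcal N(d^2/2,d^2)$, where
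\[
d^2=\gamma^2\mu^2|Z_l|_2^2/v_1=(2+o_P(1))(1-\delta)^2\log N .
\]
Thus $\bP_l[d\bP_l/d\bP_0>N^{1-\delta}]\to0$, and
\[
\frac1N\sum_l\bP_l[l\in\mathcal L]\le o(1)+N^{-\delta}\sum_l\bP_0[l\in\mathcal L]\le o(1)+N^{-\delta}\log N\to0 .
\]
Summing over the blocks proves \eqref{list}.

\medskip\noindent\emph{The case $q<\infty$.} We identify $h$ with $(0,h)\in\R^p$, and put $t=\hat\vartheta-re_1$, so that $\hat\vartheta-\theta=t-h$. Let $\mathcal L$ index the $Ms$ largest values $|t_j|$, where $2M^{-1/q}\le\delta/2$. Suppose that $|t-h|_q\le(1-\delta)|h|_q$. Then $|t|_q\le2\mu s^{1/q}$, so $|t_j|\le\delta\mu/2$ outside $\mathcal L$. By \eqref{list}, this forces $|t-h|_q\ge(1-\delta/2-o_P(1))|h|_q$. The supposed event therefore has vanishing probability. Since $|h|_q=(1-\delta+o(1))\psi_q\sqrt{V'/n}$, the bound follows.

\medskip\noindent\emph{Prediction.} We have $\kappa'|h|_2^2=((1-\delta)^2+o(1))\kappa'V'\psi_2^2/n$. It suffices to show that the event
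\[
\mathcal E=\big\{|X(t-h)|_2\le(1-\delta)\sqrt{n\kappa'}\,|h|_2\big\}
\]
has vanishing probability. Given $(y,Z,h)$ and the randomisation of the estimator, the vector $t-h$ is fixed. The rows of $X$ are then independent and Gaussian, with covariance
\[
(\Sigma_h^{-1}+\sigma_*^{-2}I+\sigma^{-2}\theta\theta^T)^{-1}\succeq cI .
\]
A non-central chi-square variable dominates the central one stochastically, so $|X(t-h)|_2^2\ge cn|t-h|_2^2/2$ w.h.p. On $\mathcal E$ we may thus assume that $|t-h|_2\le C|h|_2$.

Let $X^\circ$ be the matrix with rows $(g,\gamma z'+u^\circ)$. It is known to the statistician, and given $h$ its entries are i.i.d.\ $\mathcal N(0,\kappa')$. The difference $X-X^\circ$ is the sum of two matrices of rank one, with norms $O_P(\sqrt n|h|_2)$ and $O_P(\sqrt n\,\varphi)$. Both are $o_P(\sqrt n)$. Hence on $\mathcal E$, outside an event of vanishing probability,
\[
|X^\circ(t-h)|_2\le(1-\delta/2)|X^\circ h|_2 .
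\]
Set $f=(X^\circ)^TX^\circ t/n$. The last inequality gives
\[
f^Th\ge\frac\delta{2n}|X^\circ h|_2^2\ge c\delta|h|_2^2,\qquad|X^\circ t|_2\le C\sqrt n|h|_2 .
\]
Let $\mathcal L$ index the $Ms$ largest values $|f_j|$. W.h.p., every submatrix formed by $Ms$ columns of $X^\circ$ has norm at most $2\sqrt{n\kappa'}$. Thus $|f_{\mathcal L}|_2\le C|h|_2$, with $C$ not depending on $M$. By \eqref{list},
\[
f^Th\le|f_{\mathcal L}|_2|h_{\mathcal L}|_2+\frac{|f_{\mathcal L}|_2}{\sqrt{Ms}}|h|_1\le\big(o_P(1)+CM^{-1/2}\big)|h|_2^2 .
\]
For $M$ large, the two bounds on $f^Th$ are incompatible. Hence $\bP[\mathcal E]\to0$.

\medskip\noindent\emph{The case $q=\infty$.} We reduce the problem to exact support recovery, whose threshold in the Gaussian sequence model is $2\psi_\infty$, see \cite{BNST}. Take $\mu=2(1-\delta)\psi_\infty\sqrt{V'/n}$, so that $s\mu^2\to0$. Let the support of $h$ be uniform among the subsets of size $s-1$ of its $p-1$ coordinates.

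Let $\bar e\in\R^n$ now be the vector of errors in \eqref{red}. Given $h$ and $\bar e$, the variables $Z_l^T\bar e/(|\bar e|_2\sqrt{\kappa'+\sigma_*^2})$ are i.i.d.\ standard normal. Let $j$ minimise them over the support, and let $l$ maximise them outside it. Then
\[
2\bar e^T(Z_l-Z_j)=(4+o_P(1))\,\psi_\infty\sqrt{nv_R(\kappa'+\sigma_*^2)} .
\]
Since $\log p=o(n)$, we have $|Z_l-Z_j|_2^2=(2+o_P(1))n(\kappa'+\sigma_*^2)$ uniformly over all pairs. Hence
\[
\gamma\mu|Z_l-Z_j|_2^2=(4+o_P(1))(1-\delta)\,\psi_\infty\sqrt{nv_R(\kappa'+\sigma_*^2)} .
\]
W.h.p.\ the first quantity exceeds the second. Moving the entry of $h$ from $j$ to $l$ then strictly increases the likelihood. Under the uniform prior, maximum likelihood maximises the probability of finding the support. So every procedure finds it with vanishing probability. If $|\hat\vartheta-\theta|_\infty<\mu/2$, thresholding at $\mu/2$ finds the support. Therefore $|\hat\vartheta-\theta|_\infty\ge\mu/2=(1-\delta)\psi_\infty\sqrt{V'/n}$ w.h.p.\qed

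\end{document}
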